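# Constant-Factor $K$-means Seeding with Lazy Exact Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient unlearning of federated clusters rests on one property of $K$-means++ initialization: a removal request needs no action unless the removed point is a centroid. We call such unlearning *lazy*. The approximation ratio of $K$-means++ is $\Theta(\log K)$, and the usual ways to improve it either add centroids or let the model depend on other points. We show that this loss is unnecessary. We introduce *deadline seeding*, which returns exactly $K$ data points, achieves a constant approximation in expectation on every dataset, and admits lazy exact unlearning. A random removal changes the model with probability $K/n$, the least possible for any seeding. Up to logarithmic factors, the expected training time $\tilde O(nKd)$ and removal time $\tilde O(K^2d)$ match those of $K$-means++. We also prove that no such result is possible if unlearning has to replay a fixed random seed. Every lazy seeding of that kind has ratio at least $\ln K-\ln\ln K-\ln 2$, so $K$-means++ is order-optimal within that class.

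## 1 Introduction

Exact unlearning requires that a model, after a data point is removed, have the distribution it would have had if the point had never been collected. For clustering, Pan et al. (2023) observed that $K$-means++ initialization meets this requirement at very little cost. Its centroids are data points, and the removal of any other point can be ignored. Their federated framework therefore runs only the initialization on each client, and inherits its $O(\log K)$ approximation factor.

It is natural to suspect that this factor is the price of such cheap unlearning. An algorithm that improves on $K$-means++ has to tell large clusters from small ones more reliably. To do so it must count points, and then those points appear to influence the model. We show that the suspicion is correct if unlearning must reproduce the retrained model for each random seed. It is false under the standard definition, which only asks for equal distributions.

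This paper has four results. **1)** We construct a constant-factor seeding that adds one counting test to $D^2$-sampling (Theorem 4.1). **2)** We prove that it admits lazy exact unlearning, with no state stored beyond the centroids and the remaining data (Theorem 5.1). These two results hold in every metric space. **3)** We bound the expected time of a random removal by $\tilde O(K^2d)$ (Theorem 5.2). **4)** We prove a logarithmic lower bound for all lazy seedings that unlearn by replaying their seed (Theorem 6.1). None of these results makes assumptions on cluster sizes or outliers.

| | Expected ratio | Probability that a random removal changes the model | Training time | Random removal time |
|---|---|---|---|---|
| $K$-means++ (Pan et al., 2023) | $\Theta(\log K)$ | $K/n$ | $O(nKd)$ | $O(K^2d)$ |
| Any lazy seeding with seed replay | $\Omega(\log K)$ | $K/n$ | any | any |
| Deadline seeding | $O(1)$ | $K/n$ | $\tilde O(nKd)$ | $\tilde O(K^2d)$ |

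## 2 Related Works

**Unlearning of clusters.** Ginart et al. (2019) studied data removal for $K$-means through quantization and sharding. The closest works are Pan et al. (2023) and Yoshida & Ito (2022). The latter bounded the average sensitivity of $K$-means++. They also obtained better approximations through a sampled coreset, in which case the model depends on the whole sample. Reddy et al. (2026) unlearn socially fair federated clusters by replaying training with a fixed seed. Dynamic constant-factor algorithms with few centroid changes are known (Bhattacharya et al., 2025; Fan, 2026), but they do not aim to reproduce the retraining distribution. We know of no earlier lazy seeding with $K$ centroids and ratio $o(\log K)$.

**Seeding.** The ratio of $K$-means++ is $\Theta(\log K)$ (Arthur & Vassilvitskii, 2007); see Reddy (2026) for its exact value. Constant factors follow from oversampling (Aggarwal et al., 2009) or local search (Lattanzi & Sohler, 2019). We borrow several ideas from this area:

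- the continuous-time view of $K$-means++ (Makarychev et al., 2020);
- the valuation of a ball by its size and scale (Mettu & Plaxton, 2003);
- the charging of missed clusters to wasted centroids (Arthur & Vassilvitskii, 2007);
- priority sampling (Ohlsson, 1998; Duffield et al., 2007), which motivates our deadlines.

**Couplings and seeds.** Unlearning through maximal couplings is due to Ullah et al. (2021). Our two notions of exactness parallel weak and strong history independence (Naor & Teague, 2001). The class in our lower bound is a randomized form of stable compression (Bousquet et al., 2020).

## 3 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ consist of $n\ge K\ge2$ distinct points, and let $\Delta$ be its diameter. For a centroid set $\mathbf C$, write
$$D(y)=\min_{c\in\mathbf C}\|y-c\|,\qquad \phi(\mathcal X;\mathbf C)=\sum_{y\in\mathcal X}D(y)^2 .$$
The optimal value for $K$ centroids is $\phi^*$. The set of data points within distance $\rho$ of $y$ is $B(y,\rho)$. A *seeding* is a randomized algorithm $\mathcal A$ that returns $K$ points of $\mathcal X$.

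We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$. The notation $\tilde O$ hides polylogarithmic factors in $n$ and the aspect ratio. Running times assume exact real arithmetic and exact uniform and exponential samples.

**Exact and lazy unlearning.** An unlearning algorithm $\mathcal U$ is *exact* if $\mathcal U(\mathcal A(\mathcal X),\mathcal X,x)$ has the distribution of $\mathcal A(\mathcal X\setminus x)$ whenever $x\in\mathcal X$ and $n>K$. It is *lazy* if $\mathcal U(\mathbf C,\mathcal X,x)=\mathbf C$ whenever $x\notin\mathbf C$. A removed centroid must always be replaced, so a lazy algorithm changes the model only when it has to.

**Removal requests.** As in the analysis of Pan et al. (2023), requests do not depend on the random choices of the algorithm. They are otherwise arbitrary, and a *random removal* picks $x$ uniformly. Batches and sequences are processed one point at a time, which preserves exactness.

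## 4 Clustering via Deadline Seeding

Consider first $K+1$ tight groups at equal mutual distances, with sizes $w_i$. Here $K$-means++ visits the groups in the order of independent exponential times with rates $w_i$, and omits the last one. The slowest of $K$ large groups arrives about $\ln K$ times later than a typical one. This gives a small group too many chances to take its place.

Now draw the time of group $i$ uniformly from $[0,1/w_i]$, so that every group has a deadline. A given member of the group is picked at time $t$ with density $\mathbf 1\{t\le 1/w_i\}$, and the group is still waiting with probability $(1-w_it)_+$. Neither quantity decreases when another member is removed. Section 5 shows that this is what lazy unlearning needs. It remains to impose deadlines when the groups are unknown and need not be separated.

Fix $\gamma\in[0,1/4]$ independently of the data. Given centroids $\mathbf C$ and a time $t$, define the *gap* of a point $y\notin\mathbf C$ by
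$$g(y)=\min\Big\{g\in[\gamma,\tfrac14]:\ t\,D(y)^2\,\big|B(y,gD(y))\big|\ge 1-g\Big\},\tag{1}$$
with $g(y)=1/4$ if no such $g$ exists. A small gap means that $y$ lies in a tight group that is near its deadline.

*Deadline seeding* picks a uniform first centroid at time $0$. Then, until there are $K$ centroids, each remaining point $y$ becomes a centroid at rate
$$r(y)=72\,D(y)^2/g(y)^2 .\tag{2}$$
If all gaps were equal to $1/4$, this would be $K$-means++. When $\gamma=0$, the integral of $r(y)$ diverges as $tD(y)^2$ approaches $1$. A centroid is therefore chosen before any gap reaches zero.

For $\gamma>0$, the process has the following implementation.

> **Algorithm 1: Deadline Seeding**
>
> 1. Let $\mathbf C$ contain one uniform point of $\mathcal X$, and set $t\leftarrow0$.
> 2. While $|\mathbf C|<K$:
>    - Draw $E\sim\mathrm{Exp}(1)$ and set $t\leftarrow t+\gamma^2E/(144\,\phi(\mathcal X;\mathbf C))$.
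>    - Draw a candidate $y$ with probability $D(y)^2/\phi(\mathcal X;\mathbf C)$.
>    - Draw $U$ uniformly from $(0,1)$ and set $\rho=\gamma/\sqrt{2U}$.
>    - Add $y$ to $\mathbf C$ if $\rho\ge\frac14$, or if $\rho\ge\gamma$ and $tD(y)^2|B(y,\rho D(y))|\ge1-\rho$.
> 3. Return $\mathbf C$.

The point $y$ is proposed at rate $144D(y)^2/\gamma^2$ and accepted exactly when $g(y)\le\rho$. This has probability
$$\pi(y)=\frac{\gamma^2}{2g(y)^2}\in\big[8\gamma^2,\tfrac12\big],$$
so the resulting rate is (2).

### 4.1 Performance Analysis

**Theorem 4.1.** *For every dataset, deadline seeding satisfies*
$$\mathbb E\,\phi(\mathcal X;\mathbf C)\lesssim \phi^*+n\Delta^2e^{-1/\gamma^2}.$$
*For $\gamma=0$ the second term is absent.*

The proof is in Appendix B. Its constant is large, and we have not tried to optimize it.

**Remark.** Let $N$ be a fixed upper bound on $n$ times the squared aspect ratio. Such a bound remains valid after removals. If $n>K$, then $\phi^*$ is at least half the smallest squared distance. The choice $\gamma^{-2}=\max\{16,\ln N\}$ therefore gives a purely multiplicative guarantee as well. The running times in Section 1 refer to this choice.

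### 4.2 Complexity Analysis

For $\gamma>0$, the expected number of candidates is at most $K/(8\gamma^2)$, and each costs $O(nd)$. Training thus takes expected time $O(nKd\log N)$ for the choice above.

For any $\gamma$ and fixed $\mathbf C$, the gap of a point is piecewise linear in $t$, with $O(n)$ pieces determined by its sorted distances. The integral of (2) can therefore be computed and inverted piece by piece. In particular, the case $\gamma=0$ runs in time $O(n^2(d+K+\log n))$.

## 5 Machine Unlearning for Deadline Seeding

A *history* lists the centroids $c_1,\dots,c_K$ and their times $0=t_1<\dots<t_K=T$. For $t>0$, a subscript $t$ refers to the state formed by time $t$ and the centroids chosen strictly before $t$. Centroids have rate zero. The density of a history is
$$p_{\mathcal X}=\frac1n\,\prod_{i=2}^K r_{t_i}(c_i)\cdot\exp\Big(-\int_0^T\sum_{y\in\mathcal X}r_t(y)\,dt\Big),\tag{3}$$
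which is understood to be zero if the integral diverges.

> **Algorithm 2: Lazy Unlearning**
>
> 1. If $x\notin\mathbf C$, return $\mathbf C$.
> 2. Otherwise draw a history on $\mathcal X'=\mathcal X\setminus x$ with density proportional to $p_{\mathcal X'}-p_{\mathcal X}$, and return its centroids.

The old history is not used, so the times and the rejected candidates need not be stored.

### 5.1 Performance Analysis

**Theorem 5.1.** *For every $\gamma\in[0,1/4]$ and every history that does not select $x$, we have $p_{\mathcal X}\le p_{\mathcal X\setminus x}$. Consequently, Algorithm 2 is well defined, lazy and exact.*

The presence of $x$ has two effects on (3). It raises the rates of nearby centroids by adding to their counts. It also lowers the density, because $x$ itself has to remain unselected. The gap is designed so that $x$ can accelerate a centroid only if $x$ has been accelerated too, and the second effect then outweighs the first. The proof is in Appendix C.

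### 5.2 Complexity Analysis

Step 2 can be carried out by retraining on $\mathcal X'$ and accepting with probability $1-p_{\mathcal X}/p_{\mathcal X'}$. This takes $1/\mathbb P(x\in\mathbf C)\le n$ attempts in expectation. It is polynomial for every $\gamma$, but it uses up the savings from laziness. Appendix D gives a faster sampler.

**Theorem 5.2.** *Let $\gamma>0$. For every dataset there are numbers $s(x)\ge 1/n$ with $\sum_xs(x)=O(K\log^2n)$, such that any fixed $x$ can be removed in expected time $\tilde O(s(x)\,nKd/\gamma^6)$. A random removal takes expected time $\tilde O(K^2d/\gamma^6)$.*

**Remark.** In a federated setting, Algorithm 1 accesses the clients only through sampling and through sums of costs and counts. Once the model is trained, any non-centroid, or an entire client that holds no centroid, can be removed without communication. Training is interactive and reveals the candidates, so we do not claim the one-shot or privacy properties of Pan et al. (2023).

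## 6 Limits of Unlearning via Seed Replay

A common way to obtain exactness is to fix the seed and return what retraining with that seed would produce. The next definition also allows such an algorithm to depend on a few points that are not centroids.

**Definition.** A seeding is *replayable with $s$ spare points* if there are a data-independent random seed $\omega$ and sets $\mathbf C_\omega(\mathcal X)\subseteq\mathbf S_\omega(\mathcal X)\subseteq\mathcal X$ with the following properties. The output is $\mathbf C_\omega(\mathcal X)$, we have $|\mathbf S_\omega(\mathcal X)|\le K+s$, and removing a point outside $\mathbf S_\omega(\mathcal X)$ changes neither set.

$K$-means++ is replayable with $s=0$. Give each point independent exponential variables $E_{y,i}$. Select the minimizer of $E_{y,1}$ in the first round, and of $E_{y,i}/D(y)^2$ in round $i$.

**Theorem 6.1.** *If a seeding is replayable with $s$ spare points and has expected ratio at most $\alpha$ on all datasets in $\mathbb R^{K+1}$, then*
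$$(K+1)e^{-\alpha}\le2\alpha+s-1 .$$
*In particular, $s=0$ forces $\alpha\ge\ln K-\ln\ln K-\ln2$, and a constant ratio forces $s=\Omega(K)$.*

The proof is in Appendix E. Thus the best ratio for lazy unlearning is $\Theta(\log K)$ with seed replay and $\Theta(1)$ without it.

## Appendix A: Properties of the Gap

Appendices A–C use only the triangle inequality, so they apply in any metric space.

Call $y$ *ripe* if $g(y)<1/4$, and in that case write $B_y=B(y,g(y)D(y))$. Every point has rate at least $1152D(y)^2$, with equality unless it is ripe. A *drop* of $y$ is the selection of a centroid within distance $D(y)/4$ of $y$. Let $\lambda(y)$ be the rate at which drops of $y$ occur.

**Lemma A.1.** *Fix a state $(\mathbf C,t)$. If $y$ is ripe with gap $g$ and $x\in B_y$, then:*

*(a) $D(x)\ge(1-g)D(y)\ge\frac34D(y)$ and $\|x-y\|\le D(x)/3$.*

*(b) The gap of $x$ is at most $4g$ in every state $(\mathbf C',t')$ with $\varnothing\ne\mathbf C'\subseteq\mathbf C$ and $(1-g)t\le t'\le t$.*

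*(c) $r(y)\le38\,tD(y)^2\lambda(y)$.*

*Moreover, for any two distinct non-centroids $x$ and $y$:*

*(d) Removing $x$ changes $g(y)$ only if $y$ is ripe and $x\in B_y$. In that case $g(y)$ increases by at most $tD(y)^2$.*

*Proof.* Part (a) is the triangle inequality.

For (b), we may assume $4g<1/4$. The distance $D'(x)$ from $x$ to $\mathbf C'$ is at least $(1-g)D(y)$. Hence $B(x,4gD'(x))\supseteq B_y$, and
$$t'D'(x)^2|B_y|\ge(1-g)^3\,tD(y)^2|B_y|\ge(1-g)^4\ge1-4g .$$

For (c), parts (a) and (b) give $r(x)\ge\frac9{256}r(y)$ for every $x\in B_y$. Also $|B_y|\ge 3/(4tD(y)^2)$, and selecting any point of $B_y$ is a drop of $y$. The claim follows from $1024/27<38$.

For (d), a removal can only shrink the feasible set in (1), and $g(y)$ stays feasible unless $x\in B_y$. In that case the left side of the constraint falls by $tD(y)^2$. So $g(y)+tD(y)^2$ is either feasible or larger than $1/4$. ∎

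## Appendix B: Proof of Theorem 4.1

The case $n=K$ is trivial, so assume $\phi^*>0$. Put $\Psi=\phi^*+n\Delta^2e^{-1/\gamma^2}$.

We use two standard facts about jump processes. First, the expected sum of a nonnegative predictable weight over the jumps equals the expected integral of that weight against the rate. Second, the probability that a rate accumulates to $h$ without a jump is at most $e^{-h}$. Both facts also hold conditionally at stopping times.

### B.1 Hits and wasted centroids

Let $P_1,\dots,P_K$ be the optimal clusters, with centers $o_j$, sizes $n_j\ge1$ and costs $\phi_j$. For $y\in P_j$, set
$$e_y=\|y-o_j\|,\qquad b_y=n_je_y^2 .$$
Let $\delta_j(t)$ be the distance from $o_j$ to the centroids chosen before time $t$, and let $v_j(t)=n_j\delta_j(t)^2$. Write $v_j^+$ for the same quantity with all $K$ centroids. The set $Q_j=\{y\in P_j:b_y\le2\phi_j\}$ contains at least half of $P_j$.

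Cluster $j$ is *open* at time $t$ if $v_j(t)>8\phi_j$ and it has not been hit earlier. A centroid $y\in P_j$ chosen at time $t$ *hits* $j$ if $j$ is open and $e_y\le\delta_j(t)$. By convention, the first centroid hits its cluster. Every centroid that is not a hit is *wasted*.

While $j$ is open, each $y\in Q_j$ has $e_y<\delta_j/2\le D(y)$. So $j$ is hit at rate at least $1152v_j/8\ge v_j$. Define
$$A_j(t)=\int_0^t v_j(u)\,\mathbf 1\{j\text{ is open at }u\}\,du .$$
After any stopping time, $A_j$ grows by a further $h$ with conditional probability at most $e^{-h}$.

A wasted centroid $y\in P_j$ satisfies $e_y>\delta_j$, or $v_j\le8\phi_j$, or follows a hit of $j$. In each case, at the time of its selection,
$$D(y)^2\le\theta_y(b):=4e_y^2+\frac{16\phi_j+2b}{n_j},\qquad\text{where}\quad\sum_{y\in P_j}\theta_y(b)=20\phi_j+2b .\tag{4}$$
Here $b=b_{y'}$ if $y'$ has already hit $j$, and $b=0$ otherwise.

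### B.2 Joint probabilities of selections

**Lemma B.1.** *Fix $y$, $h\ge0$ and $\theta\in[0,\infty]$. At any stopping time, the conditional probability that $y$ is later selected at a time $t>0$ with*
$$D_t(y)^2\le\theta\quad\text{and}\quad\int_0^t\min\{D_u(y)^2,\theta\}\,du\le h$$
*is $O(h)$.*

*Proof.* The times satisfying both conditions form a predictable interval $J$. By Lemma A.1(c), the probability is at most
$$1152\,\mathbb E\int_JD_t(y)^2dt+38\,\mathbb E\sum_{\text{drops at }t\in J}tD_t(y)^2 .$$
The integral is at most $h$. Each drop divides $D(y)^2$ by at least $16$, so
$$\sum_{\text{drops at }t\in J}tD_t(y)^2=\int_0^{\sup J}\sum_{\text{drops at }t\in J,\ t>u}D_t(y)^2\,du\le\frac{16}{15}\int_0^{\sup J}\min\{D_u(y)^2,\theta\}\,du\le\frac{16h}{15}.\qquad∎$$

We use two types of events, and assign a *weight* to each.

- $\mathsf H(y,j,h)$ has weight $1/n_j+h$. It occurs if $y$ is selected at a time $t$ with $\int_0^tD_u(y)^2du\le8A_j(t)/n_j+h$.
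- $\mathsf T(y,\theta,\tau)$ has weight $\theta\tau$. It occurs if $y$ is selected at a time $t\in(0,\tau]$ with $D_t(y)^2\le\theta$.

**Lemma B.2.** *For at most four such events concerning distinct points, the probability that all of them occur is at most a constant times the product of their weights.*

*Proof.* Suppose there are $l$ events. Let $k$ be the least positive integer that bounds all the values $A_j(t)$ appearing in the $\mathsf H$-events. Fix $k$ and the order of the $l$ selections.

Replace $A_j(t)$ by $k$ in each $\mathsf H$-event. By Lemma B.1, each event then has conditional probability $O(k)$ times its weight, from any earlier stopping time. Selection as the first centroid adds only $1/n\le1/n_j$.

If $k\ge2$, some $A_j$ grows by more than $(k-1)/l$ in one of the $l$ intervals that end at the successive selections. Fix that cluster and that interval. Stop once more within the interval, when the growth reaches $(k-1)/l$. This contributes an additional factor $e^{-(k-1)/l}$.

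Multiply the conditional bounds and sum over the bounded number of choices. The lemma follows because $\sum_kk^le^{-(k-1)/l}$ converges. ∎

If $y$ hits $j$, then $D_u(y)\le2\delta_j(u)$ at all earlier times. Hence $\mathsf H(y,j,0)$ occurs, and $y$ hits $j$ with probability $O(1/n_j)$. Define the nondecreasing, right-continuous process
$$\Phi_t=20\phi^*+2\sum_{\text{hits }y\text{ at times}\le t}b_y .\qquad\text{Then}\quad\mathbb E\,\Phi_T\lesssim\phi^* .\tag{5}$$

By (4), every centroid $y\in P_j$ wasted by time $\tau$ has a *certificate* of one of two forms:
$$\mathsf T(y,\theta_y(0),\tau),\qquad\text{or}\qquad\mathsf H(y',j,0)\cap\mathsf T(y,\theta_y(b_{y'}),\tau),$$
where $y'$ is the point that hit $j$. The weight of a certificate is the product of the weights of its events. The weights of all possible certificates sum to at most
$$\tau\sum_j\Big(20\phi_j+\frac1{n_j}\sum_{y'\in P_j}(20\phi_j+2b_{y'})\Big)=42\,\tau\phi^* .\tag{6}$$

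### B.3 Clusters meet their deadlines

Let $Z_j=\sup\{v_j(t):0<t\le T,\ tv_j(t)>32\}$, with $\sup\varnothing=0$, and let $Z=\sum_jZ_j$.

**Lemma B.3.** $\mathbb EZ\lesssim\Psi$.

*Proof.* Let $u>8\phi_j$ be a power of two. Suppose a value in $[u,2u)$ appears in the definition of $Z_j$. Then the process is still running, with $v_j\ge u$, throughout $[8/u,16/u]$. No point of $Q_j$ is selected in this interval, since that would give $v_j\le2\phi_j$.

During the interval, every $y\in Q_j$ has $D(y)\ge\delta_j/2$, and hence $tD(y)^2|Q_j|\ge1$. The squared diameter of $Q_j$ is at most $8\phi_j/n_j$. Therefore
$$g(y)^2\le\max\{\gamma^2,32\phi_j/u\}.$$
Since $\sum_{y\in Q_j}D(y)^2\ge u/8$, the total rate of $Q_j$ integrates to at least $\min\{\gamma^{-2},u/\phi_j\}$. The event in question thus has probability at most $e^{-u/\phi_j}+e^{-1/\gamma^2}$, where $e^{-\infty}=0$.

Finally, $v_j\le2\phi_j+2n_j\Delta^2$ at all times. Summing over $u$ gives $\mathbb EZ_j\lesssim\phi_j+n_j\Delta^2e^{-1/\gamma^2}$. ∎

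### B.4 The cost of missed clusters

Call $j$ *missed* if it is never hit and $v_j^+>8\phi_j$. Let $W$ be the number of wasted centroids. There are $K-W$ hits, so at most $W$ clusters are missed. Let $Y$ be the sum of $v_j^+$ over the missed clusters with $v_j^+\le32/T$. Then
$$\phi(\mathcal X;\mathbf C)\le2\phi^*+2\sum_jv_j^+\le2\phi^*+2(\Phi_T+Z+Y),\qquad Y\le32W/T .\tag{7}$$
It remains to prove $\mathbb EY\lesssim\Psi$.

Number the clusters so that $\mu=n_1\|o_1-o_2\|^2$ is the minimum of $n_i\|o_i-o_j\|^2$ over $i\ne j$. In particular, $n_1\le n_2$. Set
$$m=\max\{\mu,\phi^*\},\qquad t_0=128/m,\qquad\zeta=\min\big\{t_0,\ \inf\{t:t\Phi_t\ge1\}\big\}.$$
Just before the last selection, two optimal centers share a nearest centroid, so $v_j(T)\ge\mu/4$ for some $j$. If $\mu\ge\phi^*$ and $T>t_0$, this forces $Z\ge\mu/4$. In all cases, therefore, $m\,\mathbb P(T>t_0)\lesssim\Psi$. Since either $\zeta=t_0$ or $1/\zeta\le\Phi_T$, we obtain
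$$\mathbb E\big[\mathbf 1\{T>\zeta\}/\zeta\big]\lesssim\Psi .\tag{8}$$

Call a wasted centroid *early* if it is selected by time $\zeta$, and *late* otherwise. Steps 1–3 bound the contributions to $W/T$ except when $W=1$ and $T\le\zeta$. Step 4 bounds $Y$ directly in that case. Throughout, $\tau$ ranges over $t_0,t_0/2,t_0/4,\dots$.

**Step 1: late centroids.** Consider first the wasted centroids that are ripe when selected. Each contributes $1/T\le1/t$, where $t$ is its time. By Lemma A.1(c) and (4), their expected total contribution is at most
$$38\,\mathbb E\sum_y\ \sum_{\text{drops of }y\text{ with }D_t(y)^2\le\theta_y}D_t(y)^2\le38\cdot\tfrac{16}{15}\,\mathbb E\,\Phi_T\lesssim\phi^*,$$
where $\theta_y$ is evaluated at the final value of $b$.

The remaining late centroids form a counting process $L(t)$ that starts at $\zeta$. By (4), its integrated rate satisfies $\Lambda(t)\le1152\,t\Phi_T$. The process $2^{L}e^{-\Lambda}$ is a supermartingale and is at least $2^{L-2\Lambda}$. Hence $M=\sup_t(L(t)-2\Lambda(t))$ exceeds $h$ with conditional probability at most $2^{-h}$, given the past at $\zeta$. Now
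$$L(T)/T\le2304\,\Phi_T+M\,\mathbf 1\{T>\zeta\}/\zeta ,$$
which has expectation $O(\Psi)$ by (5) and (8).

**Step 2: at least two early centroids.** Their number divided by $T$ is at most $2\sum1/t$. The sum runs over pairs of early centroids, and $t$ is the later time of the pair.

Consider the pairs with $t\in(\tau/2,\tau]$. Since $t\le\zeta$, every hit $y'$ before time $t$ has $b_{y'}\le1/\tau$. The two certificates either involve distinct points or share their hit $y'$. By Lemma B.2 and (6), the expected number of such pairs is at most a constant times
$$(\tau\phi^*)^2+\sum_j\frac1{n_j}\sum_{y'\in P_j}\tau^2(\phi_j+b_{y'})^2\,\mathbf 1\{\tau b_{y'}\le1\}.$$
Dividing by $\tau$ and summing over $\tau$ gives $O\big(t_0(\phi^*)^2+\sum_{y'}e_{y'}^2\big)=O(\phi^*)$.

**Step 3: one early centroid and $T>\zeta$.** Its contribution is at most $1/\zeta$, so (8) applies.

**Step 4: $W=1$ and $T\le\zeta$.** By (6), some centroid is wasted by time $t_0$ with probability $O(\phi^*/m)$. The outcomes with $Y\le2m+\Phi_T$ therefore contribute $O(\phi^*)$.

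Suppose $Y>2m+\Phi_T$. Then one cluster is missed and all the others are hit. Let $\mathcal E_\tau$ be the event that, in addition, $32/\tau\le Y<64/\tau$. These events cover the remaining outcomes, and $T\le\tau$ on $\mathcal E_\tau$.

Write $\rho=\|o_1-o_2\|$. At least one of clusters $1$ and $2$ is hit. Let $y$ be the first centroid to hit either of them, let $i$ be its cluster, and let $i'$ be the other one. Both clusters are open until $y$ is selected. We fix $y$ and apply Lemma B.2 to three groups of events.

*The first hit.* The event $\mathsf H(y,i,0)$ occurs. If $i=1$, then $D_u(y)\le2\delta_2(u)+2\rho$ before the selection, so $\mathsf H(y,2,8\tau\rho^2)$ occurs too. We use the available event of least weight, and call its weight $w_y$.

*The other cluster.* Put $\kappa_y=\min\{1,\tau n_{i'}(\rho+e_y)^2\}$. If $y''$ hits $i'$, then both $\mathsf H(y'',i',0)$ and $\mathsf T(y'',4(\rho+e_y)^2,\tau)$ occur. One of them has weight $O(\kappa_y/n_{i'})$, and there are $n_{i'}$ choices of $y''$. If instead $i'$ is missed, then $n_{i'}(\rho+e_y)^2\ge Y\ge32/\tau$. In that case $\kappa_y=1$ and no event is needed.

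*The wasted centroid.* Certificates that use neither $y$ nor $y''$ have total weight $O(\tau\phi^*)$ by (6). Those that use $y''$ contribute the additional factor $O(\tau(\phi^*+b_{y''}))$, whose average over $y''\in P_{i'}$ is $O(\tau\phi^*)$. Those that use $y$ contribute the additional factor $O(\tau\beta_y)$, where $\beta_y=\phi^*+b_y$. We may also omit the certificate altogether.

Each combination involves at most four events on distinct points. Hence
$$\mathbb P(\mathcal E_\tau)\lesssim\sum_{i=1}^2\sum_{y\in P_i}w_y\kappa_y\min\{1,\tau\beta_y\}.$$

We claim that $w_y\kappa_y\lesssim\min\{1,\tau(\mu+b_y)\}/n_i$. For $i=2$, this follows from $w_y=1/n_2$ and $n_1\le n_2$. For $i=1$, we have $w_y\kappa_y\le1/n_1$, and also
$$w_y\kappa_y\le\frac{\kappa_y}{n_2}+8\tau\rho^2\le\tau(\rho+e_y)^2+8\tau\rho^2\lesssim\frac{\tau(\mu+b_y)}{n_1}.$$

Finally, $\min\{1,\tau(\mu+b_y)\}\le\tau m+\min\{1,\tau\beta_y\}$. Therefore
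$$\sum_\tau\frac{64}\tau\,\mathbb P(\mathcal E_\tau)\lesssim\sum_{i=1}^2\frac1{n_i}\sum_{y\in P_i}\sum_\tau\Big(\tau m\beta_y+\frac{\min\{1,\tau\beta_y\}^2}\tau\Big)\lesssim\sum_{i=1}^2\frac1{n_i}\sum_{y\in P_i}\beta_y\lesssim\phi^* .$$

The four steps give $\mathbb EY\lesssim\Psi$. Together with (5), (7) and Lemma B.3, this proves the theorem. ∎

## Appendix C: Proof of Theorem 5.1

Fix a history that avoids $x$ and has $p_{\mathcal X}>0$. Primed quantities refer to $\mathcal X'=\mathcal X\setminus x$ along the same history. By Lemma A.1(d), $r'_t(y)\le r_t(y)$ for every $y\in\mathcal X'$. In view of (3), it suffices to prove
$$\sum_{i=2}^K\ln\frac{r_{t_i}(c_i)}{r'_{t_i}(c_i)}\le\int_0^Tr_t(x)\,dt .\tag{9}$$

Let $I$ be the set of indices $i$ for which $c_i$ is ripe when selected and $x\in B_{c_i}$. All other terms in (9) vanish. For $i\in I$, put $g_i=g_{t_i}(c_i)$ and $a_i=D_{t_i}(x)$. Parts (d), (a) and (b) of Lemma A.1 give, in that order,
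$$\ln\frac{r_{t_i}(c_i)}{r'_{t_i}(c_i)}\le\frac{2t_iD_{t_i}(c_i)^2}{g_i}\le\frac{4t_ia_i^2}{g_i}=\int_{(1-g_i)t_i}^{t_i}\frac{4a_i^2}{g_i^2}\,dt\le\int_0^{t_i}\frac{64a_i^2}{g_t(x)^2}\,dt .$$
By part (a), each selection with index in $I$ divides $D(x)$ by at least $3$. Hence
$$\sum_{i\in I:\ t_i\ge t}a_i^2\le\tfrac98D_t(x)^2 .$$
Summing over $I$ bounds the left side of (9) by $\int_0^T72D_t(x)^2g_t(x)^{-2}dt$, which is its right side.

Thus $p_{\mathcal X'}-p_{\mathcal X}$ is nonnegative on the histories that avoid $x$, and its total mass is $\mathbb P(x\in\mathbf C)$. Step 1 of Algorithm 2 contributes the density $p_{\mathcal X}$ on these histories. Step 2 is reached with probability $\mathbb P(x\in\mathbf C)$, so it contributes $p_{\mathcal X'}-p_{\mathcal X}$. The two contributions add up to $p_{\mathcal X'}$. ∎

## Appendix D: Proof of Theorem 5.2

**A computable likelihood ratio.** Run Algorithm 1 on $\mathcal X'$ and record all candidates. For each of them, let $\pi\ge\pi'$ be its acceptance probabilities with respect to $\mathcal X$ and $\mathcal X'$. Define
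$$\ell=\frac{n-1}n\,\exp\Big(-\int_0^Tr_t(x)\,dt\Big)\prod_{\text{accepted}}\frac\pi{\pi'}\prod_{\text{rejected}}\frac{1-\pi}{1-\pi'} .$$
By (9), $\ell\le1$. Given the history, the rejected candidates form a Poisson process with intensity $144\gamma^{-2}D_t(y)^2(1-\pi'_t(y))$. The last product therefore has conditional mean $\exp(-\int_0^T\sum_{y\in\mathcal X'}(r_t(y)-r'_t(y))dt)$, and so
$$\mathbb E[\ell\mid\text{history}]=p_{\mathcal X}/p_{\mathcal X'} .$$
It thus suffices to sample a run from its distribution reweighted by $1-\ell$. Note that $\mathbb E[1-\ell]=\mathbb P(x\in\mathbf C)$.

Call $y$ *near* if $\|x-y\|\le D(x)/3$. By Lemma A.1, only near candidates have $\pi\ne\pi'$. For those, $\pi-\pi'\le tD(y)^2/\gamma\le2tD(x)^2/\gamma$. With $H=\int_0^TD_t(x)^2dt$ and $\pi'\le1/2$, we get
$$1-\ell\le\frac1n+\frac{72H}{\gamma^2}+\frac4\gamma\sum_{\text{rejected near candidates}}tD_t(x)^2 .\tag{10}$$

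**A reference clustering.** Costa & Farokhnejad (2025, Theorem 1.3) give a deterministic algorithm for metric $K$-means with centers at data points. It has ratio $\alpha=O(\log^2n)$ and runs in time $\tilde O(nK)$ with unit-cost distances. Run it on $\mathcal X$, and let $\hat\phi>0$ be the cost of its solution.

Let $P$ be the cluster of $x$ in this solution, with center $\hat c$ and average cost $\sigma^2$. In the spirit of sensitivity bounds (Langberg & Schulman, 2010), define
$$s(x)=\alpha K\,\frac{\|x-\hat c\|^2+\sigma^2}{\hat\phi}+\frac1{|P|},\qquad\text{so that}\quad\sum_xs(x)\le(2\alpha+1)K .$$
Let $Q=\{y\in P\setminus x:\|y-\hat c\|^2\le2\sigma^2\}$.

**Four streams of candidates.** Split $\mathcal X'$ into four classes, according to whether a point lies in $Q$ and whether it is currently near. Give each class its own unit-rate Poisson stream with uniform marks $U$. Read this stream at speed $144\gamma^{-2}\sum_{y\in\text{class}}D(y)^2$. At each arrival, draw a candidate from the class in proportion to $D^2$ and test it with the mark $U$. This reproduces the distribution of Algorithm 1.

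Cut each stream into *blocks*, each ending at the next mark $U\le q:=8\gamma^2$. Such a mark is always accepted, so a run uses only the first $K$ blocks of each stream. The *size* of a block is its duration plus its number of arrivals. Let $G_1,\dots,G_{4K}$ be these independent sizes, and let $G\ge1$ be their maximum. We claim that
$$1-\ell\lesssim s(x)\,G^2 .\tag{11}$$

This is trivial if $|P|<4$, so assume $|P|\ge4$. Then $|Q|\ge|P|/4$. We need three estimates.

- While the run has a set $\mathbf C'$ of fewer than $K$ centroids, $\phi(\mathcal X';\mathbf C')\ge\phi(\mathcal X;\mathbf C'\cup\{x\})\ge\hat\phi/\alpha$. The total stream time used is at most $4KG$. Hence $T\lesssim\gamma^2\alpha KG/\hat\phi$.
- While $D(\hat c)^2>8\sigma^2$, no point of $Q$ is a centroid, so both streams of $Q$ are in their first block. The cost of $Q$ is then at least $|P|D(\hat c)^2/16$. Hence $\int_0^TD_t(\hat c)^2dt\lesssim\sigma^2T+\gamma^2G/|P|$.
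- Each accepted near candidate divides $D(x)$ by at least $3$, and at most $2G$ near candidates are rejected in a row. Writing $t=\int_0^tdu$ as in Lemma B.1 bounds the sum in (10) by $\frac94GH$.

The first two estimates and $D(x)^2\le2\|x-\hat c\|^2+2D(\hat c)^2$ give $H\lesssim\gamma^2Gs(x)$. Substituting into (10) proves (11).

**Rejection sampling.** Let $\theta=q/4$ and $z=\frac1{4K}\sum_ie^{\theta G_i}\ge1$. Since $\theta G\le\ln(4Kz)$, inequality (11) yields
$$1-\ell\le F:=c\,s(x)\,\gamma^{-4}\ln^2(4K)\,z$$
for a sufficiently large absolute constant $c$.

Put $\xi=e^\theta/(1-\theta)$. As $q\le1/2$, we have $(1-q)\xi\le1-q/3$. Therefore
$$\mathbb Ez=\frac{q\xi}{1-(1-q)\xi}=O(1).$$

To sample the streams reweighted by $z$, choose one of the $4K$ blocks uniformly and reweight only that block, by $e^{\theta G_i}$. Its number of arrivals becomes geometric with ratio $(1-q)\xi$, and its interarrival times become exponential with rate $1-\theta$. Its marks keep their conditional distribution given the number of arrivals.

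Perform the run on these streams, and accept it with probability $(1-\ell)/F$. Repeat until a run is accepted. The accepted run has the required distribution.

Each attempt succeeds with probability $\mathbb P(x\in\mathbf C)/\mathbb EF$, and the procedure is invoked with probability $\mathbb P(x\in\mathbf C)$. The unconditional expected number of attempts is therefore $\mathbb EF=\tilde O(s(x)/\gamma^4)$.

An attempt has $O(K/\gamma^2)$ candidates in expectation. By Section 4.2, it takes expected time $\tilde O(nKd/\gamma^2)$, including the evaluation of $\ell$. The reference clustering costs $\tilde O(nKd)$ and is computed only with probability $\mathbb P(x\in\mathbf C)\le\mathbb EF$. Wald's identity now gives the bound for a fixed $x$. Averaging over $x$ gives the bound for random removals. ∎

## Appendix E: Proof of Theorem 6.1

Fix integers $M>w>\max\{\alpha,1\}$. For $i=1,\dots,K+1$, let *site* $V_i$ consist of $M$ distinct points within distance $\eta$ of the $i$-th unit vector. Below, $o(1)$ refers to $\eta\to0$. Let $X_i$ be independent uniform $w$-subsets of $V_i$. Set $\mathcal X=\bigcup_iX_i$ and $\mathcal X_{-i}=\mathcal X\setminus X_i$. Define
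$$S_i=\{x\in V_i:x\in\mathbf C_\omega(\mathcal X_{-i}\cup\{x\})\}.$$
This set is independent of $X_i$.

**Each $S_i$ is small.** The dataset $\mathcal X_{-i}\cup\{x\}$ has optimal cost at most $2+o(1)$. If $x$ is a centroid, then one of the other $K$ sites has none, and the cost is at least $2w-o(1)$. The approximation guarantee gives $\mathbb E|S_i|/M\le\alpha/w+o(1)$. By Jensen's inequality,
$$\mathbb P(X_i\cap S_i=\varnothing)\ge\mathbb E\Big(1-\frac{|S_i|+w}M\Big)_+^w\ge\Big(1-\frac\alpha w-\frac wM\Big)_+^w-o(1).\tag{12}$$

**Most $X_i$ meet $S_i$.** Call site $i$ *simple* if $\mathbf S_\omega(\mathcal X)\cap X_i$ is a single point $x$ and this point is a centroid. Removing the other points of $X_i$ one at a time then leaves the output unchanged, so $x\in X_i\cap S_i$.

Let $J$ be the number of sites without a centroid. The cost on $\mathcal X$ is at least $(2w-o(1))J$, while the optimum is at most $2w+o(1)$. Hence $\mathbb EJ\le\alpha+o(1)$.

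Each of the other $K+1-J$ sites contains a point of $\mathbf S_\omega(\mathcal X)$. At most $(K+s)-(K+1-J)=J+s-1$ of them can contain two or more. So at most $2J+s-1$ sites fail to be simple.

Summing (12) over the sites and letting $\eta\to0$ gives
$$(K+1)\Big(1-\frac\alpha w-\frac wM\Big)_+^w\le2\alpha+s-1 .$$
Letting $M\to\infty$ and then $w\to\infty$ proves the stated inequality. If $s=0$ and $\alpha\le\ln K$, it implies $e^\alpha\ge K/(2\ln K)$. If $\alpha$ is constant, it implies $s=\Omega(K)$. ∎
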